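# Hard Negatives and the Absolute Top of the List: Every VC Class Is Learnable, but Some Only at Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infinite Push of Agarwal (2011) aims to rank as many positives as possible above *every* negative in the population. Random samples alone cannot guarantee this, since one rare negative can spoil a ranking. We study learners that receive random positives and may ask for the highest-ranked negative under any ranking, with ties broken by a fixed rule. The output need not belong to the class of ranking functions with which it competes. We show that a class is learnable in this sense, over all distributions, exactly when its superlevel sets have finite VC dimension $d$. Excess risk $\epsilon$ can be reached with $\tilde O(d^2/\epsilon^2)$ hard negatives and $\tilde O(d^3d^*/\epsilon^5)$ positives, where $d^*<2^{d+1}$ is the dual VC dimension. Our main result is that exponential dependence on $d$ is unavoidable. There are classes of VC dimension at most $d$ on which every learner needs $2^{\Omega(d)}$ examples in total, even for constant $\epsilon$ and even when the class contains a perfect ranking. For linear ranking functions, and for bounded kernels with a margin, polynomially many examples suffice. Our bounds concern examples rather than running time.

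**Keywords:** Ranking; Infinite Push; hard negative mining; VC dimension; dual VC dimension; acyclic groups.

## 1 Introduction

In document retrieval and in the screening of chemical compounds, only the beginning of a ranked list is ever examined. The P-Norm Push [19] therefore gives extra weight to highly ranked negatives. The Infinite Push [1] takes this to its limit and counts the positives that precede the first negative. Its population risk $R_\infty$ involves a supremum over the whole support of the negative distribution.

Can this risk be minimized from data? The generalization bound of [1] contains a distribution-dependent term that can be arbitrarily close to 1 at any given sample size. The later analysis in [14] relaxes the goal by allowing a small fraction of negatives on top, as do reliable learning [13] and valid generative modeling [11]. In practice one often searches for the offending negatives instead. The current model is run over a large collection, and the negatives it scores highest are added to the training set. This *hard negative mining* is standard in object detection [21, 8] and retrieval [22].

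In this paper we determine which classes can be learned under $R_\infty$ by mining, and how the worst-case cost grows with their dimension. Learning from arbitrary counterexamples is governed by the Littlestone dimension [2, 15], which is infinite for halfspaces. We show that here finite VC dimension is enough. The cost, however, can be exponential in that dimension, whereas in ordinary PAC learning it is linear.

The closest earlier results concern prediction with abstention under adversarial injections. When the clean distribution is known, Goel et al. [9] obtain guarantees for all VC classes, and Blanchard et al. [4] obtain the optimal rate. When it is unknown and the adversary is adaptive, the guarantees of [23, 4] need a structural assumption beyond finite VC dimension. Edelman and Goel [7] ask how many samples can replace knowledge of the distribution. Our protocol is different, but it raises the same difficulty, because mined negatives depend on the learner's sample. Also related are auditing [20], in which only negative labels are paid for, and learning without false positives from membership queries [12].

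We make the following contributions, all for a mining oracle with a fixed tie-breaking rule:

- We give an algorithm that competes under $R_\infty$ with any VC class, with no assumption on the positives or the negatives. Its output lies outside the class in general. It also competes, at a given margin, with the unit ball of any bounded kernel.
- We construct classes of VC dimension at most $d$ that require $2^{\Omega(d)}$ examples. For fixed $\epsilon\le 1/3$ and confidence $3/4$, the worst-case number of examples is therefore $2^{\Theta(d)}$. If the positive distribution is known, $O(d)$ hard negatives suffice.
- We show that a learner for linear functions on $\mathbb R^d$ that must itself output a linear function, as the linear Infinite Push does, needs $2^{\Omega(d)}$ hard negatives.

Section 2 describes the model and Section 3 the algorithm. Section 4 gives the upper bounds, Section 5 the exponential lower bound, and Section 6 the lower bound for linear outputs. Section 7 lists open questions. The two longer proofs are in the appendices.

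## 2 Preliminaries

Let $X$ be an instance space. Positives are drawn from an unknown distribution $\mu$ on $X$. The negatives form an unknown nonempty set $N\subseteq X$, which plays the role of the support of the negative distribution in [1]. We write $\mu(h)$ for the mean of a function $h$, and we assume throughout that the sets, suprema and selections that occur are measurable. The risk of a ranking function $f:X\to\mathbb R$ is

$$R_\infty(f)=\sup_{x^-\in N}\ \mu\{x: f(x)\le f(x^-)\}.\tag{2.1}$$

This is the risk of [1] with ties counted as errors, so that constant functions receive no credit. The margin risk $R^\gamma_\infty(f)$ is defined as in [1], using the event $f(x)-f(x^-)<\gamma$.

Random negatives do not suffice to minimize (2.1). Let $\mu$ be uniform on $\{-1,1\}\subset\mathbb R$, and let $N=\{0,\sigma\}$, where $\sigma=\pm1$ is a very rare negative. The linear function $-\sigma x$ has risk $1/2$, while any $f$ with $f(-\sigma)\le f(\sigma)$ has risk 1. A learner that has not seen $\sigma$ can only guess.

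A *hard negative oracle* for $N$ is a fixed map that assigns to each function $f$ with finite range a point

$$\mathrm{Top}(f)\in\arg\max_{x\in N}f(x).\tag{2.2}$$

Ties may be broken arbitrarily, but the answer may not depend on earlier calls. On a finite space, the learner can enforce this by breaking ties itself.

A class $\mathcal F$ of ranking functions is *learnable at the absolute top* if the following holds for all $\epsilon,\delta\in(0,1)$. Some learner, using a bounded number of random positives and oracle calls, outputs a function $\hat f$ with

$$R_\infty(\hat f)\le\inf_{f\in\mathcal F}R_\infty(f)+\epsilon\tag{2.3}$$

with probability at least $1-\delta$, for every $\mu$, $N$ and oracle. The learner may be randomized. Neither its queries nor $\hat f$ need lie in $\mathcal F$.

Let $\mathcal H(\mathcal F)$ consist of the zero function and the indicators of the sets $\{f>b\}$ and $\{f\ge b\}$, for $f\in\mathcal F$ and $b\in\mathbb R$. The *VC dimension* $d$ of $\mathcal F$ is that of $\mathcal H(\mathcal F)$. The *dual VC dimension* $d^*$ is obtained by exchanging the roles of points and functions, and satisfies $d^*<2^{d+1}$ [3]. In asymptotic bounds we take both to be at least 1. For linear functions, both are at most proportional to the number of features.

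The points that $f$ ranks strictly above all of $N$ form a set of measure $1-R_\infty(f)$ whose indicator lies in $\mathcal H(\mathcal F)$. Also $R_\infty(\mathbf 1_A)=1-\mu(A)$ whenever $A\cap N=\emptyset$. It therefore suffices to find a set $A$, disjoint from $N$, with

$$\mu(A)\ge\sup\{\mu(h):h\in\mathcal H,\ h=0\text{ on }N\}-\epsilon,\tag{2.4}$$

where $\mathcal H=\mathcal H(\mathcal F)$.

## 3 The Influence Push Algorithm

We describe the algorithm for any class $\mathcal H$ of $[0,1]$-valued functions that contains zero. It maintains a finite set $W\subseteq N$ of mined negatives and a set $A$ known to contain no negatives. Let $\mathcal H_W$ be the set of functions in $\mathcal H$ that vanish on $W$, and put

$$\mathrm{Gap}(W,A)=\sup_{h\in\mathcal H_W}\mu(h)-\mu(A).\tag{3.1}$$

A gap of at most $\epsilon$ implies (2.4). The algorithm works in phases, each of which lowers a bound $\eta$ on the gap to $7\eta/8$.

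The idea is to score a point by how much the best fit would suffer if that point were negative. Let $\hat\mu$ be an empirical version of $\mu$, let $a$ be an estimate of $\mu(A)$, and let $K=K(\eta)$ be an integer. For a finite sequence $Z$ of points, define

$$M_W(Z)=\sup_{h\in\mathcal H_W}\Big[\frac K2\big(\hat\mu(h)-a\big)_+-\sum_{z\in Z,\ z\notin A}h(z)\Big],\tag{3.2}$$

where $u_+=\max(u,0)$. The *influence* of $x$ is the decrease caused by appending $x$ to $Z$:

$$I_{W,Z}(x)=M_W(Z)-M_W(Z,x).\tag{3.3}$$

It lies in $[0,1]$ and vanishes on $A$. A *probe* is a sequence $Z$ of $j$ independent positives, with $j$ uniform on $\{0,\dots,K-1\}$. Thus (3.2) treats the positives in a probe as if they were negatives. Perturbing an optimization problem by simulated examples is a familiar device in online learning [18, 10].

---

**Algorithm Influence Push**

**Inputs:** class $\mathcal H$; accuracy $\epsilon$; integers $K(\eta)$, $B(\eta)$ and $\ell$.

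**Initialize:** $W\leftarrow\emptyset$, $A\leftarrow\emptyset$. Form $\hat\mu$ from a sample of positives.

**For** $\eta=1,\ 7/8,\ (7/8)^2,\dots$, while $\eta>\epsilon$: estimate $a$ from fresh positives, and run at most $32K+1$ rounds of the following steps.

- [Scoring step] Build $L=\ell K$ independent functions $s_1,\dots,s_L$. Each is the average of $I_{W,Z}$ over $B$ fresh probes $Z$.
- [Mining step] Set $x_i\leftarrow\mathrm{Top}(\mathbf 1_{\{s_i\ge\eta/8\}})$ for each $i$.
- [Update step] If $s_i(x_i)<\eta/8$ for some $i$, add $\{s_i\ge\eta/8\}$ to $A$ and end the phase. Otherwise add $x_1,\dots,x_L$ to $W$.

**Output:** $\hat f=\mathbf 1_A$.

---

A set joins $A$ only after the oracle has shown that it contains no negative, so $A\cap N=\emptyset$ always holds. Computing (3.2) amounts to one weighted empirical risk minimization over $\mathcal H_W$. Hence each $s_i$ can be evaluated at a point by $2B$ such minimizations. These problems are not convex in general.

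## 4 Risk Bounds for the Influence Push

Below, $\tilde O$ hides factors polylogarithmic in $d$, $1/\gamma$, $1/\epsilon$ and $1/\delta$.

**THEOREM 4.1. (VC CLASSES)** *Let $\mathcal F$ have VC dimension $d$ and dual VC dimension $d^*$. With suitable parameters, for every $\mu$, $N$ and hard negative oracle, the Influence Push satisfies (2.3) with probability at least $1-\delta$. It makes $\tilde O(d^2/\epsilon^2)$ oracle calls and draws $\tilde O(d^3d^*/\epsilon^5)$ positives.*

*If $\mu$ is known, a deterministic variant satisfies (2.3) with $O((d/\epsilon)\log(2/\epsilon))$ calls.*

The last statement parallels the known-distribution results of [9, 4], and we include it for comparison with Section 5. For linear ranking functions, all the bounds are polynomial in the number of features. With a margin, the number of features plays no role.

**THEOREM 4.2. (KERNEL CLASSES)** *Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space whose kernel is at most 1 on the diagonal, and let $\gamma\in(0,1]$. With a suitable class $\mathcal H$ and parameters, for every $\mu$, $N$ and hard negative oracle, the Influence Push satisfies*

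$$R_\infty(\hat f)\le\inf_{f\in\mathcal F}R^\gamma_\infty(f)+\epsilon$$

*with probability at least $1-\delta$. It makes $\tilde O((\gamma\epsilon)^{-4})$ calls and draws $\tilde O((\gamma\epsilon)^{-8})$ positives.*

Both theorems are proved in Appendix A, along the following lines. A telescoping sum shows that a random positive has large influence as long as the gap is large. Conversely, mining a negative of large expected influence lowers the bounded potential $\mathbf E_Z M_W(Z)$. The difficulty is that the oracle may return a negative that is influential only for the probes actually drawn. We do not try to estimate influences uniformly. Instead we show that a batch of independently mined negatives lowers the potential even if no single one does. The dual VC dimension enters through a sampling step like that of Moran and Yehudayoff [16].

**COROLLARY 4.3. (CHARACTERIZATION)** *A class is learnable at the absolute top if and only if its VC dimension is finite.*

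*Proof.* Sufficiency follows from Theorem 4.1. For necessity, let $x_0,\dots,x_k$ be shattered and let $\mu$ be uniform on $x_1,\dots,x_k$. Let $N$ contain $x_0$, and each other $x_i$ independently with probability $1/2$. Some $f\in\mathcal F$ has risk $\mu(N)$, which tends to $1/2$ in probability as $k\to\infty$.

Answer each call by revealing the points in ranked order until a negative appears, and treat the output as one more call. Each call reveals at most one new point outside $N$ in expectation. After $T$ calls we thus have $\mathbf E[1-R_\infty(\hat f)]\le(T+1)/k$. No fixed $T$ works for all $k$. □

## 5 An Exponential Lower Bound

The factor $d^*$ in Theorem 4.1 can be exponential in $d$. It might appear to be a by-product of the proof, since it is absent when $\mu$ is known and also when a small fraction of negatives is tolerated. Our main result shows that no algorithm avoids an exponential cost.

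**THEOREM 5.1. (EXPONENTIAL LOWER BOUND)** *Let $d$ be an integer such that $m=\lfloor 2^{d/5}/(2d+2)\rfloor\ge1$. There are a finite ordered space $X$ and a class $\mathcal F$ on $X$, of VC dimension at most $d$, with the following property. For every randomized learner that draws at most $m$ positives and makes at most $m$ oracle calls, there are $\mu$ and $N$ with*

$$\min_{f\in\mathcal F}R_\infty(f)=0\qquad\text{and}\qquad\mathbf P\big[R_\infty(\hat f)\le 1/3\big]\le 0.52.$$

*The learner may submit and output arbitrary functions, and the oracle breaks ties by the order of $X$.*

Together with Theorem 4.1, this shows that the worst-case total number of examples is $2^{\Theta(d)}$ for fixed $\epsilon\le1/3$ and $\delta=1/4$. In the construction, $\mu$ is uniform on fewer than $101m$ points. On these instances, therefore, no learner improves by more than a constant factor on memorizing the positives.

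We outline the proof, which is given in Appendix B. Start with $101m$ points, one of which is a hidden negative. A sample of $m$ positives does not locate it, although one oracle call does. We then place this problem at a random position inside a larger one and surround it with *decoys*. These are further negatives that, given the sample, look just like the inner ones. The first call almost always returns a decoy and says nothing about the inner problem. After $m$ such steps, all $m$ calls are wasted.

The main task is to keep the VC dimension logarithmic in $m$. To this end, each decoy is attached to one possible sample, and is present only if that sample avoids the inner negative set. The label of any point then depends on at most $m$ inner points, of which at most one is negative. If the copies of the inner problem were glued along a tree, each step would add only polynomially many label patterns. A finite tree lacks the symmetry needed to hide the inner problem, however. We obtain both properties by gluing along the cosets of a highly acyclic finite group, a technique that Otto [17] developed in finite model theory.

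## 6 A Lower Bound for Linear Outputs

The usual mining loop retrains a model from the same class after each round. For linear functions, no such method can match Theorem 4.1. The argument adapts the lower bound for boxes in [11].

**THEOREM 6.1. (LINEAR OUTPUTS)** *Let $\mathcal F$ be the class of linear functions on $\mathbb R^d$, with $d$ divisible by 4. A learner that outputs a linear function, and satisfies (2.3) with $\epsilon=\delta=1/4$ on all instances, needs at least $\frac34 2^{d/4}-1$ calls. This holds even if $\mu$ is known.*

*Proof.* Let $\mu$ be uniform on the basis vectors $e_1,\dots,e_d$. For each index set $J$ of size $d/4$, let $c_J$ be the centroid of $\{e_j:j\in J\}$. Choose a uniformly random index set $I$ of size $d/2$, let $N=\{c_J:J\not\subseteq I\}$, and break ties in a fixed order. The function $\sum_{i\in I}x_i$ has risk at most $1/2$. If a linear function has risk at most $3/4$, then its $d/4$ highest basis vectors lie above all negatives. So does their centroid, and hence their index set is contained in $I$.

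Fix the learner's randomness and run it with all centroids negative. Its $T$ answers and its output determine $T+1$ index sets, independently of $I$. If none is contained in $I$, the run on $N$ is identical and fails. Each is contained in $I$ with probability at most $2^{-d/4}$, so $(T+1)2^{-d/4}\ge3/4$. □

## 7 Conclusion and Open Questions

With a hard negative oracle, the risk that motivates the Infinite Push can be minimized without distributional assumptions, and finite VC dimension is the exact condition. The number of examples is polynomial for linear classes and for kernel classes with a margin. Over all classes of VC dimension $d$, it is exponential in $d$.

Several questions remain. First, at constant accuracy our bounds lie between roughly $2^{d/5}$ and $2^d$, and we do not know the right constant in the exponent. Second, we do not know whether $O((d/\epsilon)\log(2/\epsilon))$ calls suffice for every VC class when $\mu$ can only be sampled. Third, the upper bounds for unknown $\mu$ use the fact that the oracle has no memory, and do not cover adversaries that adapt their tie-breaking. Finally, our hard classes live on enormous spaces, and it would be interesting to know how small such a space can be.

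## A Proof of Theorems 4.1 and 4.2

**Parameters.** Choose $K=K(\eta)$ such that, for every distribution $\nu$ on $X$ and every $Y\subseteq X$, the empirical measure $\nu_K$ of $K$ draws satisfies

$$\mathbf E\sup_{h\in\mathcal H}\big[\nu(h\mathbf 1_Y)-2\nu_K(h\mathbf 1_Y)\big]\le\eta/64.\tag{A.1}$$

There are at most $R=\sum_\eta(32K+1)$ rounds. Put $\ell=\lceil\log_{4/3}(4R/\delta)\rceil$. There are then at most $T=\sum_\eta(32K+1)\ell K$ calls. Choose $B=B(\eta)\ge32\eta^{-2}\ln(4T/\delta)$ such that, for independent and identically distributed random elements $h_1,\dots,h_B$ of $\mathcal H$ with any law,

$$\mathbf E\sup_{x\in X}\Big[\frac1B\sum_{b=1}^Bh_b(x)-\mathbf E h_1(x)\Big]\le\eta/32.\tag{A.2}$$

Let $\tau=\epsilon/64$. Draw enough positives that, with probability at least $1-\delta/2$, we have $\sup_h|\hat\mu(h)-\mu(h)|\le\tau$, and $|a-\mu(A)|\le\tau$ in every phase.

Consider a phase in which these estimates are accurate and which starts with gap at most $\eta$. Enlarging $W$ cannot increase the gap. Since $0\in\mathcal H_W$, the potential $\Phi(W)=\mathbf E_ZM_W(Z)$ satisfies

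$$0\le\Phi(W)\le\tfrac K2(\eta+2\tau)\le K\eta.\tag{A.3}$$

In the next two lemmas we condition on the state at the start of a round of this phase.

**LEMMA A.1.** *If $\mathrm{Gap}(W,A)>7\eta/8$, then each $s_i$ satisfies $\mu(s_i)\ge\eta/4$ with probability at least $1-\delta/(4T)$.*

*Proof.* Let $Z_K$ consist of $K$ independent positives. Summing over the length of the probe gives

$$\mathbf E_Z\,\mu(I_{W,Z})=\frac1K\big(M_W(\emptyset)-\mathbf EM_W(Z_K)\big).$$

We have $M_W(\emptyset)\ge\frac K2(7\eta/8-2\tau)$. Moreover $(\hat\mu(h)-a)_+\le\mu(h\mathbf 1_{X\setminus A})+2\tau$, so (A.1) gives $\mathbf EM_W(Z_K)\le\frac K2(\eta/64+2\tau)$. Since $\tau\le\eta/64$, the displayed mean is at least $3\eta/8$. Now $\mu(s_i)$ is an average of $B$ independent $[0,1]$-valued variables with this mean. By Hoeffding's inequality, it falls below $\eta/4$ with probability at most $e^{-B\eta^2/32}$. □

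**LEMMA A.2.** *With probability at least $1-(3/4)^\ell$, the round either ends the phase or lowers $\Phi$ by at least $\eta/32$.*

*Proof.* Because the oracle is a fixed map, the pairs $(s_i,x_i)$ are independent copies of one random pair $(s,x)$. Let $Q$ be the law of $x$. If $\mathbf P[s(x)\ge\eta/8]<3/4$, the phase ends except with probability $(3/4)^L$. We may therefore assume that $\mathbf E\,s(x)\ge3\eta/32$.

Let $W'=W\cup\{x_1,\dots,x_L\}$, and split the answers into $\ell$ groups of $K$. For each group, (A.1) and Markov's inequality show that, with probability at least $1/2$, every $h$ vanishing on the group has $Q(h)\le\eta/32$. Thus, except with probability $2^{-\ell}$,

$$\sup_{h\in\mathcal H_{W'}}Q(h)\le\eta/32.\tag{A.4}$$

Fix any $W'$ satisfying (A.4), and let $\xi>0$. For each probe $Z$, choose $h_Z\in\mathcal H_{W'}$ attaining $M_{W'}(Z)$ to within $\xi$. Since $h_Z\in\mathcal H_W$, every point $y$ satisfies $M_W(Z,y)\ge M_{W'}(Z)-\xi-h_Z(y)$. Equivalently,

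$$I_{W,Z}(y)\le M_W(Z)-M_{W'}(Z)+h_Z(y)+\xi.$$

Apply this to a fresh copy of $(s,x)$, built from $W$ with probes $Z_1,\dots,Z_B$. The functions $h_{Z_b}$ are independent and identically distributed, so (A.2) and (A.4) give

$$\mathbf E\,\frac1B\sum_bh_{Z_b}(x)\le\mathbf E_Z\,Q(h_Z)+\frac\eta{32}\le\frac{2\eta}{32}.$$

Hence $3\eta/32\le\Phi(W)-\Phi(W')+2\eta/32+\xi$. Let $\xi\to0$. □

**Correctness.** With probability at least $1-\delta$, none of the failure events above occurs. By (A.3) and Lemma A.2, the phase then ends within $32K+1$ rounds by adding a set $\{s_i\ge\eta/8\}$ to $A$.

If the gap at that moment exceeds $7\eta/8$, Lemma A.1 shows that the added set has measure at least $\mu(s_i)-\eta/8\ge\eta/8$. It is disjoint from $A$, because influences vanish on $A$. In either case, the phase ends with gap at most $7\eta/8$. The initial gap is at most 1, so by induction the final gap is at most $\epsilon$, and (2.4) holds.

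**VC classes.** We use two standard bounds for binary classes of VC dimension $d$ and samples of size $K\ge 2d$ (see [5]). The left side of (A.1) is $O((d/K)\log(K/d))$, and the expected uniform deviation of empirical means is $O(\sqrt{d/K})$.

The first bound allows $K=O((d/\eta)\log(2/\eta))$. The second, applied to the dual class, allows $B=O((d^*+\log(T/\delta))/\eta^2)$. The sums over phases are geometric, so $T=\tilde O(d^2/\epsilon^2)$. Each call uses at most $BK$ positives, and $\hat\mu$ and the estimates $a$ use $\tilde O(d/\epsilon^2)$. This gives the stated totals.

**Known $\mu$.** Take $\hat\mu=\mu$, $a=\mu(A)$ and $L=1$, with the exact mean $s=\mathbf E_ZI_{W,Z}$ as the score. The calculation in Lemma A.1 now holds without sampling error. Since $M_{W\cup\{x\}}(Z)\le M_W(Z,x)$, an answer with $s(x)\ge\eta/8$ lowers $\Phi$ by at least $\eta/8$. A phase therefore takes at most $8K+1$ calls. This completes the proof of Theorem 4.1.

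**Kernel classes.** Let $\mathcal H$ consist of the functions $\min\{1,(f-b)_+/\gamma\}$ with $f\in\mathcal F$ and $|b|\le1$. For $b=\sup_Nf$, this function vanishes on $N$ and has mean at least $1-R^\gamma_\infty(f)$. So (2.4) implies the claimed inequality.

The value $f(x)$ is an inner product of two vectors of norm at most 1, and the outer function is $1/\gamma$-Lipschitz. Symmetrization and contraction [5] therefore bound the expected uniform deviation over $j$ draws by $O(1/(\gamma\sqrt j))$, whether we sample points or functions. We may thus take $K=O((\gamma\eta)^{-2})$ and $B=\tilde O((\gamma\eta)^{-2})$, and form $\hat\mu$ from $\tilde O((\gamma\epsilon)^{-2})$ positives. Theorem 4.2 follows. □

## B Proof of Theorem 5.1

Notation in this appendix is independent of Appendix A. Put $n=101m$, $k_0=d+1$ and $\Lambda=4(k_0m)^4$.

### B.1 Acyclic groups

Let $G$ be a group generated by a set $E$. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$. By a *coset* we always mean a set of the form $gG_\alpha$. We use Otto's theorem on finite groups without short coset cycles, in the following form.

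**THEOREM B.1. (OTTO [17])** *For every finite set $E$ and integer $q\ge4$, there is a finite group $G$, generated by distinct involutions indexed by $E$, such that:*

*(a) $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq E$;*

*(b) there is no cyclic sequence of cosets $C_1,\dots,C_j$, with $3\le j\le q$, such that $C_i\cap C_{i+1}\ne\emptyset$ and $C_{i-1}\cap C_i\cap C_{i+1}=\emptyset$ for all $i$.*

By (b), three pairwise intersecting cosets have a common element. By (a), a nonempty intersection of cosets is a coset. Induction gives the *Helly property*: any family of pairwise intersecting cosets has a common element. Also by (b), the intersection graph of at most $q$ cosets has no induced cycle of length four or more, that is, it is chordal.

A theorem of Duchet, Flament and Slater (see [6]) states that a family of subsets of a finite set, with the Helly property and a chordal intersection graph, consists of subtrees of some tree on that set. Hence:

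**(T)** *For any family of at most $q$ cosets, there is a tree with vertex set $G$ in which each of them is connected.*

### B.2 The construction

A *system* consists of a finite set $U$ and two families of subsets, the *cells* and the *concepts*. Cells have size at most $m$, include all singletons, and are closed under taking subsets. Every concept meets every cell in at most one point.

An *instance* is a pair $(P,c)$, where $c$ is a nonempty concept, $P\subseteq U\setminus c$ has $n-1$ points, and every $m$-subset of $P$ is a cell. It represents the problem with $\mu$ uniform on $P$ and $N=c$. We construct systems numbered $0,\dots,m$, each with a random instance.

In system 0, the set $U_0$ has $n$ points, the cells are all subsets of size at most $m$, and the concepts are the singletons. The instance is $(U_0\setminus\{x\},\{x\})$ with $x$ uniform.

Suppose that system $t$ has been built on $U=U_t$. A *port* is a pair $p=(u,A)$, where $A$ is a cell of size exactly $m$ and $u\in U\setminus A$. Give each port its own set $\beta_p$ of

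$$r_t=100m\,(|U|+2m)$$

generators, and let $E$ be the disjoint union of these sets. For $v\in U$, put

$$\alpha_v=\bigcup\{\beta_{(u,A)}:v\in A\}.$$

Take $G$ from Theorem B.1 with $q=k_0m+((m+1)k_0\Lambda+1)|E|$.

The points of system $t+1$ are the pairs $(v,C)$, where $v\in U$ and $C$ is a coset of $G_{\alpha_v}$. Each $g\in G$ embeds $U$ into this set by $g\cdot v=(v,gG_{\alpha_v})$. The new cells are the images $g\cdot A$ of the old ones.

For a port $p=(u,A)$, call a coset $D$ of $G_{\beta_p}$ a *port coset*, and call $\{g'\cdot u:g'\in D\}$ its *fan*. Since $\beta_p\cap\alpha_u=\emptyset$, the map $g'\mapsto g'\cdot u$ is injective on $D$. The fan therefore has more than $r_t$ points. The *decoys of $g$ at $p$* are the points of the fan of $gG_{\beta_p}$ other than $g\cdot u$. Equivalently, they are the points $(u,C)$ such that $C$ meets $gG_{\beta_p}$ and $g\notin C$. In particular, no decoy of $g$ lies in $g\cdot U$.

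The new concepts are the sets

$$c^g=g\cdot c\ \cup\ \{\text{decoys of }g\text{ at ports }(u,A)\text{ with }c\cap A=\emptyset\},\tag{B.1}$$

for old concepts $c$ and $g\in G$. The new random instance is $(g\cdot P,c^g)$, with $g$ uniform and independent of $(P,c)$. The next lemma will show that this is again a system.

**LEMMA B.2.** *Let $g\in G$ and let $Z$ be a set of new points. Take a tree on $G$ in which the cosets of the points of $Z$, and all port cosets through $g$, are connected. Let $\mathcal B$ be a branch at $g$, meaning a component of the tree with $g$ removed. There is a port $p=(u,A)$ with the following property. For every concept $c$, and every $z=(v,C)\in Z$ with $C\cap\mathcal B\ne\emptyset$, we have $z\in c^g$ exactly when*

- *$z=g\cdot v$ and $v\in c\cap A$, or*
- *$z$ is a decoy of $g$ at $p$ and $c\cap A=\emptyset$.*

*Proof.* Let $g'$ be the neighbor of $g$ in $\mathcal B$. By Theorem B.1(a), there is a smallest $\alpha$ with $g^{-1}g'\in G_\alpha$, and it is nonempty. Choose $p=(u,A)$ with $\beta_p\cap\alpha\ne\emptyset$.

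Suppose $z=g\cdot v$. Then $C$ contains $g$ and meets $\mathcal B$, so it contains $g'$. Hence $\alpha\subseteq\alpha_v$, which forces $v\in A$.

Suppose $z$ is a decoy of $g$ at a port $p'$. Then $g\notin C$, so $C\subseteq\mathcal B$. The coset $gG_{\beta_{p'}}$ meets $C$, so it contains $g'$. Hence $\alpha\subseteq\beta_{p'}$, which forces $p'=p$. The claim now follows from (B.1). □

**LEMMA B.3.** *For each $g\in G$ and each new cell $Z$, there is an old cell $A$ such that $c^g\cap Z$ is determined by $c\cap A$. Moreover $|c^g\cap Z|\le1$.*

*Proof.* Write $Z=g_1\cdot A_1$. If $g_1=g$, then $c^g\cap Z=g\cdot(c\cap A_1)$. Otherwise use (T), and apply Lemma B.2 to the branch containing $g_1$. The coset of every point of $Z$ contains $g_1$, so the first claim follows.

If $c\cap A=\{v\}$, the only possible point of $c^g\cap Z$ is $g\cdot v$. If $c\cap A=\emptyset$, all its points have first coordinate $u$, and $Z$ has at most one such point. □

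We need one more fact about the group.

**LEMMA B.4.** *At most one port coset meets both of two disjoint cosets. Consequently, the fans of distinct port cosets share at most one point.*

*Proof.* Suppose distinct port cosets $D,D'$ both meet disjoint cosets $C,C'$. If $D\cap D'=\emptyset$, the sequence $C,D,C',D'$ violates Theorem B.1(b). Otherwise $D$ and $D'$ belong to different ports, and so meet in exactly one element. By the Helly property, this element lies in both $C$ and $C'$, a contradiction. For the last claim, note that two points of a fan have disjoint cosets. □

### B.3 The VC dimension

Let $\pi_t(k)$ be the largest number of distinct traces that the concepts of system $t$ leave on a union of $k$ cells, not necessarily distinct.

**LEMMA B.5.** *For $0\le t\le m$ and $3\le k\le k_0$, we have $\pi_t(k)\le(t+1)(k-2)\Lambda$.*

*Proof.* For $t=0$ there are at most $km+1\le\Lambda$ traces. Assume the claim for some $t<m$, and let $Z$ be the union of new cells $g_1\cdot A_1,\dots,g_k\cdot A_k$. Suppose $Z$ has more than $J=(t+2)(k-2)\Lambda$ traces. Choose $J+1$ concepts $c^g$ with distinct traces, and call them the witnesses. By (T) and the choice of $q$, there is a tree on $G$ in which the cosets of all points of $Z$ are connected, as are all port cosets through the elements $g$ of the witnesses.

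Let $\kappa(g)$ be the number of indices $i$ with $g_i=g$, plus the number of branches at $g$ that contain some $g_i$. Then $\kappa(g)\le k$. Attach a new leaf at $g_i$ for each $i$, and take the subtree spanned by these $k$ leaves. An element $g$ in this subtree has degree $\kappa(g)$, and an element outside it has $\kappa(g)=1$. The degree formula for a tree with $k$ leaves gives

$$\sum_{g:\ \kappa(g)\ge3}(\kappa(g)-2)=k-2.\tag{B.2}$$

*Witnesses with $\kappa(g)\ge3$.* For fixed $g$, Lemma B.2 shows that $c^g\cap Z$ is determined by the trace of $c$ on $\kappa(g)$ old cells. These are the cells $A_i$ with $g_i=g$, and one cell for each branch containing some $g_i$. By induction and (B.2), there are at most $(t+1)(k-2)\Lambda$ such witnesses in all.

*Witnesses with $\kappa(g)\le2$.* Call a subset of $Z$ *basic* if it has at most one point, or if it is the trace of a fan with at most one point deleted. A cell with $g_i=g$ contributes at most one point to $c^g\cap Z$. By Lemma B.2, a branch contributes either at most one point, or only decoys at a single port all of whose decoys belong to $c^g$. So $c^g\cap Z$ is a union of two basic sets.

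By Lemma B.4, each pair of points lies in at most one fan. A fan with $j\ge2$ points in $Z$ gives $j+1\le3\binom j2$ basic sets. The number of basic sets is therefore at most

$$1+|Z|+3\binom{|Z|}2\le2(k_0m)^2.$$

Hence there are at most $\Lambda$ witnesses of this kind.

The total is at most $(t+1)(k-2)\Lambda+\Lambda\le J$, a contradiction. □

Let $X=U_m$, in any order, and let $\mathcal F$ consist of the functions $1-\mathbf 1_c$ for concepts $c$ of system $m$. Every instance admits a function of risk zero. The class $\mathcal H(\mathcal F)$ consists of $\mathcal F$ and the two constants. Since singletons are cells, the number of its patterns on $k_0$ points is at most

$$(m+1)(k_0-2)\Lambda+2\le8(k_0m)^5\le2^{d}/4<2^{k_0}.$$

Thus $\mathcal F$ has VC dimension at most $d$.

### B.4 Each step wastes one call

We strengthen the learner in two ways. First, it receives a uniformly random $m$-subset $S$ of $P$. Since $|P|$ is known, it can use $S$ to simulate $m$ independent positives.

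Second, it may ask *list queries*. A list query is a finite sequence of tests, each of which is a Boolean function of $c\cap A$ for some cell $A$. The answer is the index of the first test that passes, or the statement that none does. An oracle call is a special case, in which the points are tested one at a time in ranked order.

Let $\rho_t$ be the maximum of $\mathbf P[z\in c\mid S]$ in system $t$, over all points $z$ and all possible samples $S$. Clearly $\rho_0=1/(n-m)$.

**LEMMA B.6.** *$\rho_{t+1}\le1/r_t$.*

*Proof.* The new sample is $g\cdot S$, where $S$ is the old sample. Let $\zeta=\bigcup_u\beta_{(u,S)}$. Since $\zeta\subseteq\alpha_v$ for all $v\in S$, the set $S$ and the coset $H=gG_\zeta$ determine the new sample. Condition on $(P,c,S)$ and $H$, so that $g$ is uniform on $H$.

Fix a point $z=(u,C)$. If $z\in c^g$, then either $z=g\cdot u$ with $u\notin S$, or $z$ is a decoy of $g$. We claim that all $g\in H$ for which this happens lie in a single coset of a port with cell $S$.

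Suppose $C\cap H=\emptyset$. Then $z$ must be a decoy, so $g$ lies in a port coset $D$ that meets both $C$ and $H$. By Lemma B.4, $D$ is unique. It is not contained in $H$, so the cell of its port is not $S$, and hence $|D\cap H|=1$. There is thus at most one such $g$.

Suppose $C\cap H\ne\emptyset$. If $z$ is a decoy of $g$ through the port coset $D$, the Helly property gives some $g'\in C\cap H\cap D$, and $g'\ne g$. So $|D\cap H|\ge2$, and the port of $D$ is $(u,S)$. Both alternatives therefore require $u\notin S$. Then $\alpha_u\cap\zeta=\emptyset$, so $C\cap H$ is a single element $g'$. In both alternatives $g\in g'G_{\beta_{(u,S)}}$, which proves the claim.

There are at least two ports with cell $S$. Their subgroups intersect trivially, and each has more than $r_t$ elements. So each has index greater than $r_t$ in $G_\zeta$, and the lemma follows. □

Let $\sigma_t$ be the best probability of achieving risk at most $1/3$ on the random instance of system $t$, given $S$ and at most $t$ list queries.

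**LEMMA B.7.** *$\sigma_{t+1}\le\sigma_t+m\rho_t+m\rho_{t+1}+|U_t|/r_t$.*

*Proof.* Given a learner for system $t+1$, we build one for system $t$. On receiving $S$, it draws $g$ uniformly and runs the given learner on $g\cdot S$.

By Lemma B.3, a list query about $c^g$ translates into a list query about $c$. All queries after the first are answered in this way. If the given learner outputs $f$, the new one outputs $v\mapsto f(g\cdot v)$. This does not increase the risk, because $g\cdot c\subseteq c^g$. It remains to answer the first query without any query about $c$.

Call the first test that passes on the empty set, if there is one, the *default test*. A concept meets a cell in at most one point. So each earlier test passes exactly when $c^g$ meets a certain subset of its cell. Order the points of $U_{t+1}$ by the first of these subsets in which they occur, placing the remaining points last and breaking ties in a fixed way. Provided $c^g$ misses the cell of the default test, the answer is determined by the first point of $c^g$ in this order.

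We guess that this first point is $z^*$, the first decoy of $g$ over all ports, and answer accordingly. Let $(u^*,A^*)$ be a port at which $z^*$ is a decoy. The answer is correct unless one of three events occurs.

1. *The concept $c^g$ meets the cell of the default test.* That cell depends only on the new sample and the learner's randomness. The probability is at most $m\rho_{t+1}$.

2. *The concept $c$ meets $A^*$.* The cell $A^*$ depends only on $S$, $g$ and the learner's randomness, and so is independent of $c$ given $S$. The probability is at most $m\rho_t$.

3. *Some point $g\cdot u$ with $u\notin S$ precedes $z^*$.* Then $g\cdot u$ comes first in the fan of $D=gG_{\beta_{(u,S)}}$. Given $S$, $D$ and the learner's randomness, the new sample and the order are fixed, while $g$ is uniform on $D$. The probability is at most $1/r_t$ for each $u$, and at most $|U_t|/r_t$ in total.

Indeed, outside the second event $z^*\in c^g$. Outside the third, no point of $g\cdot c$ precedes $z^*$, since $c\cap S=\emptyset$. By definition, no decoy precedes it. Adding the three probabilities proves the lemma. □

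In system 0, the hidden negative is uniform on the $100m$ points outside $S$. With probability $1/2$, it is among the $50m$ of these that the output ranks highest, with ties ordered in any fixed way. The risk is then at least $50m/(n-1)>1/3$. Hence $\sigma_0\le1/2$, and Lemmas B.6 and B.7 give

$$\sigma_m\le\frac12+\frac m{n-m}+\sum_{t=0}^{m-1}\frac{|U_t|+2m}{r_t}=0.52.$$

This bounds the success probability averaged over the random instance. For every learner, some fixed instance therefore has success probability at most $0.52$. This proves Theorem 5.1. □
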